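# Ordered Statistics Decoding with One Fixed List: Guesswork Overhead and List Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered statistics decoding (OSD) should ideally process its test error patterns (TEPs) in order of likelihood, but that order changes with every received word. This paper determines the worst-case loss when one fixed list must serve all received words. We order TEPs by the entropy of their isotonic regression. For every code dimension $k$, any TEP with likelihood rank at most $N$ (counting ties against it) appears among the first $N\exp((2+o(1))\sqrt{\ln N})$ entries of this list. No fixed list improves the constant 2 when $\ln k\ge\sqrt{\ln N}(\ln\ln N)^2$, which includes budgets $N$ polynomial in $k$. For complete lists of $2^k$ TEPs, the smallest worst-case ratio of list position to likelihood rank is $\exp((\kappa+o(1))k^{1/3})$, where $\kappa=\frac32(\pi/2)^{2/3}$, and the same list attains it. In contrast, ordering by any fixed positive nondecreasing weights, such as the Hamming or logistic weights, gives a ratio exponential in $k$. On the binary-input Gaussian channel at fixed rate and signal-to-noise ratio, the new list attains the guesswork moment exponents of the likelihood order for every linear code, and the Hamming order does not.

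## I. Introduction

Low-latency links use short codes whose length and rate vary between applications, which has renewed interest in decoders that work for any linear code. Ordered statistics decoding (OSD) [2] is a standard example. For a binary code $\mathcal C(n,k)$, it selects the most reliable basis (MRB) of $k$ positions. It then flips the hard decisions there according to a sequence of test error patterns (TEPs) and re-encodes each result.

Yue, She, Vucetic and Li [1] measure the cost of OSD by its guesswork, the number of TEPs processed until the true error pattern is reached. They distinguish two schedules. *Optimal processing* follows the likelihood order, which must be recomputed for every block. *Hamming processing* follows increasing Hamming weight, and so uses one list for every code, channel and received word. It is treated in [1] as a close practical substitute for optimal processing.

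The Hamming order is only one of many fixed lists. This paper asks: *which fixed list stays closest to optimal processing on every received word, and how close is it?*

We number the MRB positions from the least to the most reliable, reversing the convention of [1]. Their log-likelihood ratio (LLR) magnitudes form a vector $\mathbf a$ in $\mathcal A_k=\{0\le a_1\le\dots\le a_k\}$. On a memoryless symmetric channel, the error pattern on the MRB has the following law given the magnitudes:

$$P_{\mathbf a}(\mathbf e)=e^{-\mathbf a\cdot\mathbf e}\prod_{i=1}^k(1+e^{-a_i})^{-1}.$$

The guesswork of optimal processing is therefore

$$G^*(\mathbf e|\mathbf a)=\big|\{\mathbf f\in\{0,1\}^k:\ \mathbf a\cdot\mathbf f\le\mathbf a\cdot\mathbf e\}\big|.$$

This counts ties against $\mathbf e$. Ties have probability zero on the binary-input additive white Gaussian noise (BI-AWGN) channel.

A *fixed list* is a bijection $G:\{0,1\}^k\to\{1,\dots,2^k\}$. With $g(\mathbf e)=\min_{\mathbf a\in\mathcal A_k}G^*(\mathbf e|\mathbf a)$, we study

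$$U_k(N)=\big|\{\mathbf e\in\{0,1\}^k: g(\mathbf e)\le N\}\big|,\qquad \rho(G)=\max_{\mathbf e}\frac{G(\mathbf e)}{g(\mathbf e)}.$$

Thus $U_k(N)$ is the smallest number of stored TEPs that always includes those of rank at most $N$. The *overhead* $\rho(G)$ is the largest factor by which $G$ can fall behind optimal processing.

### Main Contributions

*1) The cost of a fixed list at a given budget.* We construct the *isotonic list*, which depends on neither the code, the channel nor $N$. Its first

$$N\exp\big((2+o(1))\sqrt{\ln N}\big)$$

entries contain every TEP of rank at most $N$, uniformly in $k$. When $\ln k\ge\sqrt{\ln N}(\ln\ln N)^2$, the minimum $U_k(N)$ has the same form (Theorem 5). This range includes the budget $\sum_{i\le m}\binom ki$ of order-$m$ OSD, for every fixed $m\geq1$ and large $k$.

*2) The overhead of a complete list.* The minimum overhead is $\exp((\kappa+o(1))k^{1/3})$, with $\kappa=\frac32(\pi/2)^{2/3}\approx2.027$, and the isotonic list attains it (Theorem 6). For large $k$, every list ordered by fixed positive nondecreasing weights has overhead at least $e^{k/20}$ (Theorem 7).

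*3) The best possible rank of a TEP.* Both results rest on an estimate of $\ln g(\mathbf e)$ by an explicit entropy. The error is bounded in terms of that entropy alone, independently of $k$ (Theorem 4).

*4) Guesswork moments.* On the BI-AWGN channel at fixed rate and signal-to-noise ratio (SNR), the complete isotonic list has exponentially smaller guesswork moments than Hamming processing, for every linear code (Theorem 8).

Section II reviews earlier work. Section III proves a lower bound on guesswork, and Section IV extends it to ordered reliabilities. Section V proves the main theorems. Section VI compares lists, Section VII discusses list generation, and Section VIII concludes.

*Notation:* Logarithms are natural, $h$ is the binary entropy function, and $\bar h(x)=h(\min\{x,1/2\})$. We identify a TEP with its support, so appending zeros does not change it.

## II. Previous Works

*1) Orders of error patterns.* The likelihood order can be generated online [3], [4]. Among fixed lists, ORBGRAND [5] uses the logistic weight $\sum_i ie_i$, and nearly achieves the BI-AWGN capacity [6]. A modified logistic weight is proposed in [7]. For a known channel, Jalaleddine *et al.* [8] use the expected ordered reliabilities as weights. Wan and Zhang [9] prove that ordering by average posterior probability is optimal among rank-based orders for random codes. These works concern average performance on a given channel. To our knowledge, $U_k(N)$ and the minimum overhead have not been determined before.

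*2) Universal guessing.* Arikan [10] related guesswork moments to Rényi entropy. Guessing in order of empirical entropy appears in [11], and Sundaresan [12] studied guessing for an uncertain source. Razeghi [13] showed that ordering by the upper envelope of a family of posteriors is minimax when ranks are normalized by posterior probability. The isotonic list is an envelope order of this kind. Our benchmark is instead the actual rank $G^*$, which can be far smaller than $1/P_{\mathbf a}(\mathbf e)$, so we need lower bounds on $G^*$.

The total mass of an envelope is its Shtarkov sum [14]. Monotone Bernoulli families were studied in [15] and [16], and the latter bounds the logarithm of this sum by $O(k^{1/3}\log^{2/3}k)$.

*3) Points in a half-space.* Entropy estimates for the number of cube vertices in a half-space are used in the study of random 0/1 polytopes [17], [18]. Theorem 3 is an estimate of this type. We give a proof that extends to the dimension-free bound of Theorem 4.

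*4) Counting tools.* The *slope* of a binary word is its fraction of ones. A nonempty word is a *block* if none of its prefixes has a larger slope than the whole word. The following formula is a lattice version of Spitzer's identity [20].

**Theorem 1 (Bizley [19]).** *Let $p/q\in[0,1]$ be in lowest terms, and let $B_t$ be the number of blocks of length $tq$ and slope $p/q$. Then*

$$1+\sum_{t\ge1}B_tx^t=\exp\Big(\sum_{t\ge1}\frac1{tq}\binom{tq}{tp}x^t\Big).$$

**Theorem 2 (Kohlbecker's Tauberian theorem [21, Thm. 4.12.1]).** *Let $\mu$ be a measure on $[0,\infty)$ and let $A,\alpha>0$. If $\ln\int e^{-tv}d\mu(v)\sim At^{-\alpha}$ as $t\downarrow0$, then*

$$\ln\mu[0,u]\sim(1+\alpha)A^{\frac1{1+\alpha}}(u/\alpha)^{\frac\alpha{1+\alpha}}\qquad(u\to\infty).$$

## III. A Lower Bound on Guesswork

To bound $G^*$ from below, we draw a random TEP. We need it to have small weight and small individual probability at the same time. The next lemma achieves both without any assumption on the weights. Its switching step is a discrete relative of the interval-splitting theorem of Stromquist and Woodall [22].

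**Lemma 1.** *Let $Z_1,\dots,Z_v$ be independent and uniform on $\mathbb Z_K$. Let $X=\sum_i\xi_i(Z_i)$ and $Y=\sum_i\zeta_i(Z_i)$, where $\xi_i,\zeta_i$ are real functions and $\max\zeta_i-\min\zeta_i\le R$ for every $i$. Then*

$$\mathbb P\big(X\le\mathbb E X,\ \ Y\ge\mathbb E Y-R\big)\ge(Kv)^{-2}.$$

*Proof.* Assume $\mathbb EX=\mathbb EY=0$, and call a point of $\mathbb Z_K^v$ *good* if it has $X\le0$ and $Y\ge-R$. Let $\mathcal T$ be the set of vectors that are constant on a cyclic interval of coordinates and constant on its complement. Then $|\mathcal T|\le K^2v^2$. We show that $\mathbf z+\mathcal T$ contains a good point for every $\mathbf z$. It follows that $|\mathcal T|$ translates of the good set cover $\mathbb Z_K^v$, which proves the lemma.

Let $(X_t,Y_t)$ be the values at $\mathbf z+t\mathbf 1$, for $t\in\mathbb Z_K$. These pairs sum to zero. Minimize $\sum_t\lambda_tX_t$ over probability vectors $\lambda$ with $\sum_t\lambda_tY_t=0$. The minimum is at most zero, and it is attained at a vertex with at most two nonzero entries. If $Y_t=0$ on the support of this vertex, one of the corresponding points is good. Otherwise, there are $s,t$ such that

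$$A:=-Y_s>0,\qquad \Delta:=Y_t-Y_s>A,\qquad X_s+\frac A\Delta(X_t-X_s)\le0. \tag{1}$$

Consider the changes in $\xi_i$ and $\zeta_i$ when $z_i+s$ is replaced by $z_i+t$. Extend them periodically to $i\in\mathbb Z$, and let $F_X$ and $F_Y$ be their partial-sum functions. Then $F_Y(i+v)=F_Y(i)+\Delta$. Define $\tau(y)=\min\{i\in\mathbb Z:F_Y(i)\ge y\}$. This function is nondecreasing, and

$$\tau(y+\Delta)=\tau(y)+v,\qquad y\le F_Y(\tau(y))<y+R.$$

Starting from $\mathbf z+s\mathbf 1$, change the shift from $s$ to $t$ on the cyclic interval $(\tau(y),\tau(y+A)]$, whose length is at most $v$. The resulting point lies in $\mathbf z+\mathcal T$ and satisfies

$$Y=-A+F_Y(\tau(y+A))-F_Y(\tau(y))>-R,$$

$$X=X_s+F_X(\tau(y+A))-F_X(\tau(y)).$$

The function $F_X(\tau(y))-y(X_t-X_s)/\Delta$ has period $\Delta$. Hence the average of $X$ over $y\in[0,\Delta)$ is $X_s+(A/\Delta)(X_t-X_s)$. By (1), some $y$ gives a good point. ∎

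**Theorem 3 (Half-space bound).** *For all $\mathbf a\in[0,\infty)^k$ and $\boldsymbol\theta\in[0,1]^k$,*

$$\big|\{\mathbf f\in\{0,1\}^k:\mathbf a\cdot\mathbf f\le\mathbf a\cdot\boldsymbol\theta\}\big|\ge k^{-8}\exp\Big(\sum_ih(\theta_i)-2\Big).$$

*Proof.* Let $K=k^2$ and $\theta_i'=\lfloor K\theta_i\rfloor/K$. Since $h$ is subadditive and $h(x)\le2\sqrt x$,

$$h(\theta_i')\ge h(\theta_i)-2/\sqrt K. \tag{2}$$

Use $Z_i\in\mathbb Z_K$ to generate a Bernoulli$(\theta_i')$ bit $f_i$, and let $Q$ be the law of $\mathbf f$. Apply Lemma 1 with $X=\mathbf a\cdot\mathbf f$, $Y=-\ln Q(\mathbf f)$ and $R=\ln K$. Here $\mathbb EX\le\mathbf a\cdot\boldsymbol\theta$ and $\mathbb EY=\sum_i h(\theta_i')$. The required count is therefore at least

$$\mathbb E\big[e^Y\mathbf 1\{X\le\mathbb EX\}\big]\ge e^{\mathbb EY}K^{-3}k^{-2}.$$

Applying (2) completes the proof. ∎

## IV. Guesswork for Ordered Reliabilities

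### A. The Isotonic Entropy of a TEP

Take the least concave majorant of the path $i\mapsto e_1+\dots+e_i$, $0\le i\le k$. Its slopes $\hat\theta_1\ge\dots\ge\hat\theta_k$ form the nonincreasing isotonic regression of $\mathbf e$. Its maximal linear pieces give the unique factorization of $\mathbf e$ into blocks of strictly decreasing slopes. Put $\theta_i=\min\{\hat\theta_i,1/2\}$ and define the *isotonic entropy*

$$H(\mathbf e)=\sum_ih(\theta_i).$$

Appending zeros leaves $H$ unchanged. The *isotonic list* arranges TEPs by nondecreasing $H$, with ties broken arbitrarily. We write $G^\circ(\mathbf e)$ for the position of $\mathbf e$ among the TEPs of length $k$.

We also need a description in terms of the ones of $\mathbf e$. Let their positions be $x_1<\dots<x_J$. Define the *spacings* $d_j=1/\hat\theta_{x_j}$, which are nondecreasing, and put $z_j=d_1+\dots+d_j$. The majorant takes the value $j$ at $z_j$, so

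$$z_j\le x_j,\qquad z_J=x_J,\qquad H(\mathbf e)=\sum_{j=1}^J\eta(d_j), \tag{3}$$

where $\eta(d)=d\,\bar h(1/d)$. We have $\eta(d)=d\ln2$ on $[1,2]$, and $\eta(d)=\ln d+(d-1)\ln\frac d{d-1}$ for $d\ge2$. Consequently,

$$\max\{\ln2,\ln d\}\le\eta(d)\le1+\ln d,\qquad\text{and}\quad\eta(d)\ge\ln(2d)\ \text{ for }d\ge2. \tag{4}$$

In particular, $J\le2H(\mathbf e)$.

**Lemma 2.** *For every $\mathbf a\in\mathcal A_k$, we have $\mathbf a\cdot\mathbf e\ge\mathbf a\cdot\boldsymbol\theta$. Moreover,*

$$H(\mathbf e)=\inf_{\mathbf a\in\mathcal A_k}\big[-\ln P_{\mathbf a}(\mathbf e)\big]. \tag{5}$$

*Proof.* Let $\delta_i\ge0$ be the height of the majorant above the path at $i$, so that $\delta_k=0$. Summation by parts gives

$$\mathbf a\cdot(\mathbf e-\hat{\boldsymbol\theta})=\sum_{i<k}(a_{i+1}-a_i)\delta_i\ge0.$$

The first claim follows because $\hat\theta_i\ge\theta_i$. Together with $a\theta+\ln(1+e^{-a})\ge h(\theta)$, it gives $-\ln P_{\mathbf a}(\mathbf e)\ge H(\mathbf e)$.

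For equality, take $a_i=\ln((1-\theta_i)/\theta_i)$, letting $a_i\to\infty$ where $\theta_i=0$. This vector is nondecreasing, constant on blocks, and zero where $\hat\theta_i>1/2$. All the preceding inequalities then become equalities. ∎

### B. The Best Possible Rank

**Theorem 4.** *For every TEP of length $k$, with $H=H(\mathbf e)$,*

$$H-2-8\ln k\le\ln g(\mathbf e)\le H. \tag{6}$$

*There is also an absolute constant $C$ such that, for every $k$ and whenever $H\ge2$,*

$$\ln g(\mathbf e)\ge H-CH^{1/3}(\ln H)^{2/3}. \tag{7}$$

*Proof.* The upper bound follows from $G^*(\mathbf e|\mathbf a)\le1/P_{\mathbf a}(\mathbf e)$ and (5). The lower bound in (6) follows from Lemma 2 and Theorem 3.

To prove (7), fix $\mathbf a\in\mathcal A_k$. We randomize the dense part of $\mathbf e$ bit by bit, and the sparse part by relocating its ones. This keeps the number of random variables polynomial in $H$.

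*The dense part.* Call $j$ *dense* if $d_j\le2J^2$, and *sparse* otherwise. The blocks containing the dense ones form a prefix of length $k_0\le2J^3$. Lemma 2 applies to this prefix on its own.

*The sparse part.* To each sparse $j$, assign the cell $I_j=\mathbb Z\cap(z_{j-1},z_j]$. These cells are disjoint and lie in $(k_0,k]$, and $|I_j|>d_j-1$. By (3), every $i\in I_j$ has $a_i\le a_{x_j}$.

Let $R=H^{1/3}(\ln H)^{2/3}$, and group the sparse indices by the value of $\lfloor(\ln d_j)/R\rfloor$. If there are $M$ nonempty groups $\Gamma$, then

$$RM(M-1)/2\le\sum_j\ln d_j\le H.$$

Hence $M\le1+\sqrt{2H/R}$.

*The random experiment.* Let $K=4J^6\prod_\Gamma|\Gamma|$. For $i\le k_0$, draw independent Bernoulli bits $f_i$ with means $\lfloor K\theta_i\rfloor/K$, and let $Q$ be their joint law. For each sparse $j$, independently draw $\phi(j)$ uniformly from the group of $j$. These $v\le3J^3$ variables can each be generated from a uniform element of $\mathbb Z_K$. Put

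$$X=\sum_{i\le k_0}a_if_i+\sum_{j\ \rm sparse}a_{x_{\phi(j)}},\qquad Y=-\ln Q(\mathbf f)+\sum_{j\ \rm sparse}\ln d_{\phi(j)}.$$

Then $\mathbb EX\le\mathbf a\cdot\mathbf e$. Since $K\ge k_0^2$, relations (2)–(4) give

$$\mathbb EY+\sum_\Gamma|\Gamma|\ge H-2. \tag{8}$$

Apply Lemma 1 with $R'=\max\{R,\ln K\}$. Each outcome $(\mathbf f,\phi)$ has probability $Q(\mathbf f)\prod_\Gamma|\Gamma|^{-|\Gamma|}$, so

$$\sum_{(\mathbf f,\phi):\,X\le\mathbb EX}\ \prod_{j\ \rm sparse}d_{\phi(j)}\ \ge\ \frac{e^{\mathbb EY-R'}}{(Kv)^2}\prod_\Gamma|\Gamma|^{|\Gamma|}. \tag{9}$$

*Counting TEPs.* Take an outcome in (9). Write $\mathbf f$ on the prefix, and place each sparse one $j$ at a position in $I_{\phi(j)}$, using distinct positions. The resulting TEP has $\mathbf a$-weight at most $X\le\mathbf a\cdot\mathbf e$. Since $d_{\phi(j)}>2J^2$, the number of placements is at least

$$\prod_j(d_{\phi(j)}-J)\ge\frac12\prod_jd_{\phi(j)}.$$

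A TEP determines $\mathbf f$ and the set of positions used by each group. It therefore arises at most $\prod_\Gamma|\Gamma|!$ times. Using $t^t/t!\ge e^{t-1}/\sqrt t$ with (8) and (9), we obtain

$$G^*(\mathbf e|\mathbf a)\ge\frac{e^{H-2-R'}}{2(Kv)^2(e\sqrt J)^M}.$$

Finally, $K\le4J^{M+6}$ and $J\le2H$. The loss in the exponent is thus $O(R+(M+1)\ln H)=O(H^{1/3}(\ln H)^{2/3})$. ∎

## V. The Guesswork Complexity of Fixed Lists

### A. Counting TEPs by Isotonic Entropy

Let $w:[0,1]\to[0,\infty)$. Multiply the identities of Theorem 1 over all slopes $p/q$, taking $x=w(p/q)^q$. Unique factorization into blocks gives

$$\sum_{\text{words}}\ \prod_iw(\hat\theta_i)=\exp\Big(\sum_{l\ge1}\sum_{j=0}^l\frac1l\binom lj\,w(j/l)^l\Big). \tag{10}$$

The left sum runs over all finite binary words, including the empty word. If $w(0)=0$, words ending in zero drop out, and each finite support is counted once. Define

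$$W(u)=\sum_{\mathbf e:\,H(\mathbf e)\le u}e^{-H(\mathbf e)},\qquad S_k=\sum_{\mathbf e\in\{0,1\}^k}e^{-H(\mathbf e)},$$

where the first sum runs over all finite supports.

**Lemma 3.** *We have $\ln W(u)\sim2\sqrt u$ and $\ln S_k\sim\kappa k^{1/3}$.*

*Proof.* Put $b(l,j)=\binom lje^{-l\bar h(j/l)}$ and $\psi(j)=j^je^{-j}/j!$. The sequence $\psi(j)$ decreases, while $\sqrt j\,\psi(j)$ increases to $1/\sqrt{2\pi}$. For $1\le j\le l/2$, we have $b(l,j)=\psi(j)\psi(l-j)/\psi(l)$, and hence

$$\psi(j)\le b(l,j)\le\psi(j)(1-j/l)^{-1/2}\le\psi(j)(1+j/l). \tag{11}$$

By (10), for $\varepsilon>0$,

$$\sum_{\mathbf e}e^{-(1+\varepsilon)H(\mathbf e)}=e^{\Phi(\varepsilon)},\qquad\Phi(\varepsilon)=\sum_{1\le j\le l}\frac{b(l,j)}l\,e^{-\varepsilon j\eta(l/j)}. \tag{12}$$

The terms with $j>l/2$ total at most $\sum_l2^{-\varepsilon l}/l=o(1/\varepsilon)$. For $l\ge2j$, (4) gives $\ln(2l/j)\le\eta(l/j)\le\ln(el/j)$. Using (11) and comparing sums with integrals, we get

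$$\frac{\psi(j)}{\varepsilon j}(2e)^{-\varepsilon j}\le\sum_{l\ge2j}\frac{b(l,j)}l\,e^{-\varepsilon j\eta(l/j)}\le\frac{\psi(j)}{\varepsilon j}\,2^{-\varepsilon j}(1+\varepsilon j).$$

Dominated convergence yields

$$\lim_{\varepsilon\downarrow0}\varepsilon\Phi(\varepsilon)=\sum_{j\ge1}\frac{j^{j-1}e^{-j}}{j!}=1,$$

where the last series is the tree function evaluated at $1/e$. Theorem 2 with $A=\alpha=1$ gives the first claim.

For the second claim, (10) gives

$$\ln\sum_{k\ge0}S_ke^{-tk}=\sum_{l\ge1}\frac{c_l}le^{-tl},\qquad c_l=\sum_{j=0}^lb(l,j).$$

The terms with $j=0$ or $j>l/2$ contribute at most 2 to $c_l$. By Stirling's formula,

$$c_l\sim\sqrt{\frac l{2\pi}}\int_0^{1/2}\frac{dx}{\sqrt{x(1-x)}}=\sqrt{\frac{\pi l}8}.$$

Hence $\sum_lc_le^{-tl}/l\sim\pi/\sqrt{8t}$. Theorem 2 with $\alpha=1/2$ gives $\ln\sum_{i\le k}S_i\sim\kappa k^{1/3}$. Since $S_i$ is nondecreasing, the same holds for $\ln S_k$. ∎

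### B. A Budget of $N$ Guesses

**Theorem 5.** *Let $N\to\infty$.*

*(i) Uniformly in $k$, $\mathbf a$ and $\mathbf e$,*

$$G^*(\mathbf e|\mathbf a)\le N\quad\Longrightarrow\quad G^\circ(\mathbf e)\le N\exp\big((2+o(1))\sqrt{\ln N}\big).$$

*(ii) Uniformly over $k$ with $\ln k\ge\sqrt{\ln N}(\ln\ln N)^2$,*

$$U_k(N)=N\exp\big((2+o(1))\sqrt{\ln N}\big).$$

*In this range, no fixed list satisfies (i) with a constant smaller than 2, even if the list depends on $k$ and $N$.*

*Proof.* Write $u=\ln N$. If $g(\mathbf e)\le N$, then (7) gives $H(\mathbf e)\le u'$, where $u'=u+o(\sqrt u)$ depends only on $u$. At most $e^{u'}W(u')$ TEPs have $H\le u'$. Lemma 3 then proves (i) and the upper bound in (ii).

For the lower bound, (6) shows that it suffices to count TEPs of length $k$ with $H\le u$. Put

$$L=k/(2u),\qquad r=\lceil u/\ln L\rceil.$$

The assumption on $k$ implies $\ln L/\sqrt u\to\infty$ and $r\ln u=o(\sqrt u)$.

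*Removing large spacings.* Let $W'$ be the sum $W$ restricted to TEPs whose spacings are all at most $L$. Let $W''$ be its restriction to TEPs whose spacings all exceed $L$. Every TEP is a concatenation of one of each kind, possibly empty, and their entropies add. Thus $W\le W'W''$.

Apply (10) to the slopes in $(0,1/L)$. Every corresponding term of (12) has $j\eta(l/j)\ge\ln L$, so

$$\ln W''(u)\le2\varepsilon u+L^{-\varepsilon}\Phi(\varepsilon).$$

For $\varepsilon=\gamma/\sqrt u$ with any fixed $\gamma>0$, the right side is $(2\gamma+o(1))\sqrt u$. Hence $\ln W''(u)=o(\sqrt u)$, and

$$\ln W'(u-r)\ge(2-o(1))\sqrt u. \tag{13}$$

*Converting mass into a count.* Take a TEP $\mathbf e$ counted by $W'(u-r)$, and put

$$t=\exp\Big(\frac{u-r-H(\mathbf e)}r\Big)\in[1,L].$$

For an integer $1\le l\le t$, insert the word $0^{l-1}1$ immediately after the blocks of slope at least $1/l$. This adds one spacing equal to $l$ and leaves the other spacings unchanged. It therefore raises $H$ by $\eta(l)\le1+\ln t$.

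Perform $r$ such insertions in succession. The number of choices is at least $(t/2)^r=2^{-r}e^{u-r-H(\mathbf e)}$. Every result has $H\le u$ and hence at most $2u$ ones. By (3), its last one is at a position no greater than $2uL=k$.

An insertion is undone by naming the inserted one and deleting it together with the zeros immediately before it. Each result therefore arises at most $(2u)^r$ times, over all starting TEPs and all choices. Consequently,

$$U_k(N)\ge(4u)^{-r}e^{u-r}W'(u-r).$$

Combining this with (13) proves (ii). Finally, any fixed list must place some TEP with $g\le N$ at position $U_k(N)$ or later. ∎

### C. The Complete List

**Theorem 6.** *Every fixed list $G$ satisfies*

$$\rho(G)\ge\frac{S_k}{1+k\ln2},\qquad\text{while}\qquad\rho(G^\circ)\le e^2k^8S_k.$$

*Consequently, $\min_G\rho(G)$ and $\rho(G^\circ)$ are both $\exp((\kappa+o(1))k^{1/3})$.*

*Proof.* By (6), $e^{-H(\mathbf e)}\le1/g(\mathbf e)\le\rho(G)/G(\mathbf e)$. Summing over $\mathbf e$ and using $\sum_{\mathbf e}1/G(\mathbf e)\le1+k\ln2$ gives the first bound.

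Each of the first $G^\circ(\mathbf e)$ entries of the isotonic list contributes at least $e^{-H(\mathbf e)}$ to $S_k$. Hence $G^\circ(\mathbf e)\le S_ke^{H(\mathbf e)}\le e^2k^8S_k\,g(\mathbf e)$ by (6). Lemma 3 gives the asymptotic form. ∎

**Remark 1.** The worst cases in Theorems 5 and 6 occur with positive probability on the BI-AWGN channel, for every code of dimension $k$. Indeed, $G^*(\mathbf e|\mathbf a)\le N$ remains true under small perturbations of $\mathbf a$. Any positive increasing $\mathbf a$ is realized by placing these magnitudes on an information set and smaller magnitudes elsewhere.

## VI. Properties of Fixed Lists

### A. Lists Ordered by Additive Weights

The Hamming and logistic orders, and the orders of [8], sort TEPs by $\mathbf w\cdot\mathbf e$ for a fixed vector $\mathbf w$. No such choice gives subexponential overhead.

**Theorem 7.** *For all sufficiently large $k$ and all $0<w_1\le\dots\le w_k$, every list $G$ ordered by $\mathbf w\cdot\mathbf e$ has $\rho(G)\ge e^{k/20}$, however ties are broken.*

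*Proof.* Let $l=18\lfloor k/18\rfloor$, and consider $\mathbf e'=1^{l/2}$ and $\mathbf e''=(0^81)^{l/9}$. Their entropies are $(l/2)\ln2$ and $l\,h(1/9)$, so both have $g\le e^{0.35l}$.

The average of their vectors $\boldsymbol\theta$ equals $11/36$ on the first $l/2$ positions and $1/18$ on the next $l/2$. Let $\mathbf v$ equal $0.3$ and $0.05$ on these two ranges, and zero elsewhere. Lemma 2 gives

$$\mathbf w\cdot\mathbf v<\max\{\mathbf w\cdot\mathbf e',\ \mathbf w\cdot\mathbf e''\}.$$

Since $\sum_ih(v_i)>0.404\,l$, Theorem 3 shows that at least $k^{-8}e^{0.404l-2}$ TEPs precede one of $\mathbf e'$ and $\mathbf e''$. Thus $\rho(G)\ge k^{-8}e^{0.054l-2}$, which exceeds $e^{k/20}$ for large $k$. ∎

**Remark 2.** The difference is already large at the budget $N=k+1$, where the isotonic list needs $k^{1+o(1)}$ entries. The TEP $1^j$ with $j=\lfloor\log_2N\rfloor$ has $g\le N$, but at least $\binom k{j-1}$ TEPs precede it in the Hamming order. The singleton $\{k\}$ also has $g\le N$, but for $k\ge2$ all $2^{\lfloor\sqrt k\rfloor}$ subsets of $\{1,\dots,\lfloor\sqrt k\rfloor\}$ precede it in the logistic order.

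### B. Moments of the Guesswork

We now return to the moments studied in [1], using complete lists (order-$k$ OSD). Let $G_{\rm H}$ be any list ordered by Hamming weight. Parts (i) and (ii) below concern the actual MRB, including any column exchanges made during Gaussian elimination.

**Theorem 8.** *Fix $\omega>0$.*

*(i) For every linear code on the BI-AWGN channel, at any SNR,*

$$\mathbb E[(G^\circ)^\omega]\le e^{(\kappa+o(1))\omega k^{1/3}}\,\mathbb E[(G^*)^\omega].$$

*(ii) Fix also the SNR and $r_0>0$. There is $c>0$ such that every linear code with $k\ge r_0n$ and sufficiently large $k$ satisfies*

$$\mathbb E[G_{\rm H}^\omega]\ge e^{ck}\,\mathbb E[(G^\circ)^\omega].$$

*(iii) There is an absolute constant $c'>0$ such that, for large $k$ and every fixed list $G$, some $\mathbf a\in\mathcal A_k$ satisfies*

$$\mathbb E[G^\omega\mid\mathbf a]\ge e^{c'\omega k^{1/3}}\,\mathbb E[(G^*)^\omega\mid\mathbf a].$$

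*Proof.* Part (i) follows from the pointwise bound in Theorem 6.

For the other parts, we use the tilted law of [10], [12]. Let $Q=P_{\mathbf a}^{1/(1+\omega)}/Z$, where $Z$ is the normalizing constant. It is a product law with means $q_i=1/(1+e^{a_i/(1+\omega)})$. For any $G$,

$$\mathbb E[G^\omega\mid\mathbf a]=Z^{1+\omega}\,\mathbb E_Q[(GQ)^\omega].$$

Since $G^*Q\le1$, Jensen's inequality gives

$$\frac1\omega\ln\frac{\mathbb E[G^\omega\mid\mathbf a]}{\mathbb E[(G^*)^\omega\mid\mathbf a]}\ge\mathbb E_Q[\ln G]-\sum_ih(q_i). \tag{14}$$

*Part (ii).* A TEP of Hamming weight $J$ has $\ln G_{\rm H}\ge k\bar h(J/k)-O(\ln k)$. Under $Q$, the ratio $J/k$ has mean $\bar q=\frac1k\sum_iq_i\le1/2$ and variance at most $1/(4k)$. Thus $\mathbb E_Q[\ln G_{\rm H}]\ge kh(\bar q)-o(k)$, uniformly in $\mathbf a$. Since $h''\le-4$, the right side of (14) is at least $2\sum_i(q_i-\bar q)^2-o(k)$.

Let $\mathcal B$ be the event that $\sum_i(q_i-\bar q)^2<\delta^2k/2$. On $\mathcal B$, at least $k/2$ of the $q_i$ lie in one of $O(1/\delta)$ fixed intervals of length $3\delta$. The $q_i$ are selected from $n$ i.i.d. variables with an atomless law. Hence

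$$\mathbb P(\mathcal B)\le O(1/\delta)\,2^n\,\beta(\delta)^{k/2},$$

where $\beta(\delta)\to0$ as $\delta\to0$. Fix $\delta$ so that $\mathbb P(\mathcal B)\le2^{-\omega k-1}$ for large $k$. As $1\le G^*\le2^k$, the event $\mathcal B$ contributes at most half of $\mathbb E[(G^*)^\omega]$. Applying (14) outside $\mathcal B$ gives

$$\mathbb E[G_{\rm H}^\omega]\ge\tfrac12e^{\omega\delta^2k-o(k)}\,\mathbb E[(G^*)^\omega].$$

Combining this with (i) proves (ii).

*Part (iii).* We use the standard construction for monotone classes, as in [16]. Let $B=\lfloor k^{1/3}\rfloor$, and take $B$ consecutive segments of length $B^2$. On segment $j$, an independent fair coin sets the common value of $q_i$ to $\frac12-\frac{2j-1}{8B}$ or $\frac12-\frac{2j}{8B}$. Set the remaining $q_i$ to $1/4$. Every outcome corresponds to some $\mathbf a\in\mathcal A_k$.

Draw $\mathbf e$ from $Q$. By Gibbs' inequality and $\sum_{\mathbf e}1/G(\mathbf e)\le1+k\ln2$, the average of the right side of (14) is at least

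$$I(\mathbf q;\mathbf e)-\ln(1+k\ln2).$$

The mutual information is a sum over the segments. In each segment, the two mean weights differ by $B/8$, and the standard deviations lie between $B/3$ and $B/2$. The Berry–Esseen theorem bounds the total variation distance between the two laws away from zero for large $B$. By Pinsker's inequality, each segment contributes at least a positive constant. Some outcome therefore makes (14) at least $c'k^{1/3}$. ∎

## VII. Discussions on the Design of TEP Lists

### A. Generating the Isotonic List

The tree search used for the likelihood order [3], [4] also generates the isotonic list. Here it needs to run only once, offline.

**Algorithm 1: The isotonic list**

1. Output the empty TEP, and place $\{1\}$ in a priority queue keyed by $H$.
2. Remove and output a TEP $\mathbf e$ of smallest key. Let $x$ be its largest element.
3. If $x<k$, insert $\mathbf e\cup\{x+1\}$ and $(\mathbf e\setminus\{x\})\cup\{x+1\}$.
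4. Return to step 2 until enough TEPs have been output.

Every nonempty TEP other than $\{1\}$ has exactly one parent in this search. Neither operation in step 3 decreases $\mathbf a\cdot\mathbf e$ for any $\mathbf a\in\mathcal A_k$, so by (5) neither decreases $H$. The output is therefore correctly ordered.

Producing $N$ entries takes at most $2N$ evaluations of $H$ and $O(N\log N)$ key comparisons. Each evaluation is a convex hull computation, linear in the Hamming weight of the TEP. For $k\ge6$, the list begins

$$\emptyset,\ \{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\},\ \{4\},\ \{5\},\ \{1,4\},\ \{6\},\ \dots$$

### B. Error Performance

Suppose that OSD re-encodes the prefix given by Theorem 5(i) and returns the most likely candidate. On the BI-AWGN channel, its candidates almost surely include all those of optimal processing with $N$ TEPs. With equiprobable codewords, its block error rate is therefore no larger, for every code and every SNR. One stored table can thus serve all rounds of an incremental-redundancy scheme.

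### C. Scope of the Results

The estimates are asymptotic, and we make no claim of numerical gains at a particular short length. The converses for general fixed lists concern the worst reliability vector, so a list tuned to one known channel may do better on average over that channel. For budgets beyond the range of Theorem 5(ii), both upper bounds still apply, but we have not determined $U_k(N)$ sharply for each $N$.

## VIII. Conclusion

This paper determined the leading worst-case cost of replacing optimal processing in OSD by one fixed list. At budgets $N\to\infty$ polynomial in $k$, the list must be longer by a factor $\exp((2+o(1))\sqrt{\ln N})$. For complete lists, the unavoidable factor is $\exp((\kappa+o(1))k^{1/3})$. Ordering TEPs by isotonic entropy attains both limits without knowledge of the code or channel. On the BI-AWGN channel at fixed rate and SNR, it also removes the exponential gap between the guesswork moments of Hamming processing and optimal processing.
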